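# Safety and Liveness with Decoupled Estimators: Convergence and a Sharp Annealing Limit for Reach-Avoid Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reach-avoid Q-learning is known to converge when it uses a single table and a fixed discount factor $\gamma$. In practice, one estimator selects the actions of an attacker and a defender, another evaluates them, and $\gamma$ is annealed toward one. The contraction argument does not cover this procedure, and for cumulative rewards such decoupling can destroy convergence. We show that in finite deterministic reach-avoid games it cannot. One theorem covers double estimators, target tables, asynchronous actors, multi-step returns and simultaneous policy iteration, with no separation of time scales. With $N$ table entries and effective horizon $H=1/(1-\gamma)$, the worst case over these schemes is $\Theta(NH\log H)$ sweeps, with update errors amplified by $H^{\Theta(N)}$. We then find the exact speed limit for annealing. If $H$ grows at a rate below one step per full sweep, every such scheme converges to the undiscounted value, and its policy becomes exactly optimal in finite time. At rate one or above, Double Q-learning can certify a losing state forever in a seven-state game. A small change to the update removes these false certificates.

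## I. Introduction

An autonomous system must complete its task while avoiding failure. Reach-avoid analysis expresses both requirements through the sign of one value function. Building on a safety-only formulation [2], Hsu, Rubies-Royo, Tomlin and Fisac [1] made this function accessible to reinforcement learning through a discounted Bellman equation. They proved that tabular Q-learning converges for each fixed discount, and that the discounted solutions approach the true one conservatively.

Their experiments use a different algorithm. Actions are selected by one network and evaluated by another [3]. In their attack-defense game the selection is a min-max, and the discount is raised during training. We ask whether the guarantees survive these changes when the networks are replaced by exact tables, and how fast the discount may be raised.

For cumulative rewards, separating selection from evaluation is delicate. Double Q-learning converges in one-player problems when its two tables are treated symmetrically [4], [5]. However, asynchronous policy iteration [6], Monte Carlo control [7, Example 5.12] and simultaneous policy iteration in games [8], [9] can all fail. Remedies for games change the algorithm by adding storage [10] or lookahead [11]. In robot safety, recent work obtains local convergence from modified gradient updates [12], or avoids annealing by changing the value function [13].

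The closest positive result we know is due to Wang et al. [14]. They prove by induction over states that Monte Carlo control converges in one-player problems whose optimal play never revisits a state. We also argue by induction, but order the table by value, as in Knuth's extension of Dijkstra's algorithm [15] and in asynchronous routing [16]. Here there are two players, optimal play may cycle, and the estimators may disagree. Annealing with a single table is an instance of Halpern's iteration [17], studied for value iteration in [18]. That theory requires a nonexpansive update, whereas decoupled updates are not even continuous.

*Contribution.* We prove that a broad class of decoupled schemes converges for the backup of [1], and we give matching upper and lower bounds on time and error amplification. Our main result is the exact linear rate at which the effective horizon may grow. Below this rate, every scheme in the class learns the undiscounted value and an optimal policy. At this rate or above, a false certificate can persist forever. Single-table learning converges at every linear rate, so the limit is caused by decoupling.

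## II. Background

### A. Discounted Reach-Avoid Games

Let $\mathcal S,\mathcal U,\mathcal D$ be finite sets of states, attacker actions and defender actions. In state $s$ the attacker chooses $u$, the defender replies with $d$, and the next state is $f(s,u,d)$. One-player problems have $|\mathcal D|=1$. Margins $l,g:\mathcal S\to[-M,M]$ define the target set $\{l\le0\}$ and the failure set $\{g>0\}$. The attacker minimizes the payoff
$$\min_{t\ge0}\ \max\Big\{l(s_t),\ \max_{j\le t}g(s_j)\Big\}.\tag{1}$$

An *entry* is a triple $e=(s,u,d)$, and there are $N$ entries. Write $e^+=f(s,u,d)$ and $h_e=h(s)=\max\{l(s),g(s)\}$. A *table* $P$ is a real function on entries, and
$$\operatorname{val}P(s)=\min_u\max_dP(s,u,d).$$
The backup of [1] is
$$F_e^\gamma(v)=(1-\gamma)h(s)+\gamma\max\{g(s),\min\{l(s),v\}\}.$$
It is nondecreasing and $\gamma$-Lipschitz in $v$, nonincreasing in $\gamma$, and at least $g(s)$. It also satisfies
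$$(1-\gamma)h_e+\gamma\min\{h_e,v\}\ \le\ F_e^\gamma(v)\ \le\ h_e.\tag{2}$$

For $\gamma\in(0,1)$, the operator $(B_\gamma P)(e)=F^\gamma_e(\operatorname{val}P(e^+))$ is a contraction in the supremum norm $\|\cdot\|$. Let $Q_\gamma$ be its fixed point and $V_\gamma=\operatorname{val}Q_\gamma$. We call $H=1/(1-\gamma)$ the *effective horizon*.

By backward induction, $\operatorname{val}B_1^kh$ is the value of the game stopped after $k$ moves. The tables $B_1^kh$ decrease and take finitely many values, so they stabilize at a fixed point $Q_1$ of $B_1$. Then $V_1=\operatorname{val}Q_1$ is the value of (1), and $\{V_1\le0\}$ is the reach-avoid set. Since $Q_\gamma=\inf_kB_\gamma^kh$, exchanging the infima over $k$ and $\gamma$ gives the game version of the limit in [1]:
$$Q_\gamma\downarrow Q_1\quad\text{as }\gamma\uparrow1.\tag{3}$$

**Running Example (ladder game).** Fix $m\ge1$ and $\lambda\ge6$. There is a start $r$, a junction $w$, an absorbing failure state $\varphi$, and two states $(j,\pm)$ on each rung $j=0,\dots,m$. The actions are $\mathcal U=\{\text{wait},\text{go}\}$ and $\mathcal D=\{+,-,\times\}$.

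- From $r$, every move leads to $w$.
- From $w$, the reply $\pm$ leads to $(m,\pm)$ and the reply $\times$ leads to $\varphi$.
- From $(j,\sigma)$ with $j\ge1$, *wait* leads to $(j,-\sigma)$. The action *go* leads to $(j-1,-)$ if the reply is $-$, and to $(j-1,+)$ otherwise.
- From $(0,\sigma)$, every move leads to $(0,-\sigma)$.

Set $l(\varphi)=g(\varphi)=\frac12$ and $g=-1$ elsewhere. Set $l(r)=l(w)=1$ and
$$l(j,\pm)=h_j:=-\tfrac12+\mu_j,\qquad \mu_0=0,\qquad\mu_j=\tfrac32\lambda^{j-m}\quad(j\ge1).$$
From $r$ the defender can force failure in two moves, and $V_1(r)=\frac12$.

### B. Decoupled Learning Schemes

A scheme stores finitely many tables, initialized in $[-M,M]$. Each is a *critic* or a *copy*. At any step we use the following terms.

- A table is *available* if its value at each entry lies between the smallest and largest stored values of that entry.
- An entry $e'$ at state $s$ is *greedy* if $P(e')=\operatorname{val}P(s)$ for some available $P$.
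- A *lookup* of $e$ is a number $P(e)$ with $P$ available.
- A *return* of $e$ is a number $F^\gamma_e(y')$, where $y'$ is a lookup or, recursively, a shorter return of a greedy entry at $e^+$.

Thus every selection along a rollout, and the final evaluation, may use a different table.

At each step, every stored value is updated by
$$Q(e)\leftarrow(1-\alpha)Q(e)+\alpha y,$$
where $\alpha\in[0,1]$ may depend arbitrarily on the table, the entry and the history. For a critic, the *update value* $y$ is within $\eta\ge0$ of the closed convex hull of the returns of $e$. For a copy, $y$ is some critic's current value at $e$. We call this a *decoupled scheme with error $\eta$*.

Double Q-learning has two critics, each selecting an entry for the other to evaluate. Tabular Double DQN has one critic that selects and a hard or soft copy that evaluates. A lagging greedy actor is represented by a copy that selects. Closed convex hulls include $\lambda$-returns and infinite rollouts, so Monte Carlo control and simultaneous policy iteration are also covered.

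To measure time, let $\theta\in(0,1]$. A block of steps is a *$\theta$-sweep* if it splits into two consecutive parts such that:

- every critic entry has $1-\prod(1-\alpha)\ge\theta_1$ over the first part;
- every copy entry has $1-\prod(1-\alpha)\ge\theta_2$ over the second part;
- $\theta_1\theta_2\ge\theta$.

If there are no copies, the second part is empty and $\theta_2=1$. A *full sweep* has $\theta=1$.

We assume the run is divided into $\theta$-sweeps, with sweep $n$ starting at step $t_n$ and $t_0=0$. This is possible with $\theta=\frac14$ whenever the step sizes of each stored value have infinite sum. In *synchronous Double Q-learning*, both critics are updated at every entry with a common step size $\alpha$, so every step is an $\alpha$-sweep.

## III. Convergence of Decoupled Reach-Avoid Learning

Contraction does not control the cost of evaluating an entry chosen by the wrong table. We use a second property of the backup. All proofs are in the Appendix.

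### A. Descent and Convergence at a Fixed Discount

**Proposition 1 (Descent).** *If $Q_\gamma(e)<h_e$, then*
$$V_\gamma(e^+)\le Q_\gamma(e)-(1-\gamma)\big(h_e-Q_\gamma(e)\big).$$

Each entry therefore either equals its ceiling $h_e$, which no return can exceed, or is determined by strictly smaller values. This lets us control the tables from the lowest value upward.

**Theorem 1 (Convergence of Decoupled Schemes).** *Fix $\gamma\in(0,1)$, and let $L\le N$ be the number of distinct values of $Q_\gamma$. In any decoupled scheme with error $\eta$, every stored table satisfies, throughout sweep $n$,*
$$\|Q-Q_\gamma\|\le(20H^2)^L\big(2Me^{-\theta n/(2H)}+\eta\big).$$

In particular, exact updates converge whenever the step sizes of each stored value have infinite sum. They reach accuracy $\xi$ within
$$O\big(\theta^{-1}H\,[N\log(2H)+\log(2M/\xi)]\big)$$
sweeps. The bound does not depend on gaps between action values.

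### B. Annealing to the Undiscounted Problem

Now let the discount $\gamma(k)$ used at step $k$ be nondecreasing with limit $1$, and put $H_n=1/(1-\gamma(t_n))$.

Convergence to $Q_1$ would not by itself ensure liveness. In the ladder game, waiting and descending have the same undiscounted value, so a policy greedy for $Q_1$ may wait forever. The preference for progress has size of order $1-\gamma$, and the learning error must be smaller than that.

**Theorem 2 (Annealing).** *Consider any decoupled scheme with $\eta=0$, and suppose that*
$$\limsup_{n\to\infty}\,(H_{n+1}-H_n)<\theta.\tag{4}$$
*Then every stored table at step $k$ satisfies*
$$\|Q-Q_{\gamma(k)}\|=o(1-\gamma(k)),\qquad\|Q-Q_1\|=O(1-\gamma(k)).$$
*For all sufficiently large $k$, every attacker policy that minimizes $\max_dQ(s,u,d)$ is optimal for (1) from every state. In particular, it safely reaches the target from the entire reach-avoid set, against every defender.*

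Condition (4) does not depend on the game, although the implied constants do.

## IV. Lower Bounds and a Safeguard

### A. Persistent False Certificates

**Theorem 3 (Sharpness).** *Let $H\ge24$ and $\alpha\in(0,1]$. Run synchronous Double Q-learning with step size $\alpha$ on the ladder game with $\lambda=H/4$. There are initial tables in $[-1,1]$ for which both critics are at most $-\frac14$ at the losing state $r$:*

1. *for the first $\frac{mH}{4\alpha}\ln\frac H4$ steps, with fixed horizon $H$ and exact updates;*
2. *forever, with fixed horizon $H$ and suitable update errors of size at most $(4/H)^m$;*
3. *forever, with $m=1$ and exact updates, under any schedule with $H_0\ge H$ and $H_{n+1}-H_n\ge\alpha$ for all $n$.*

The ladder has $N=6(2m+5)$ entries. Parts 1 and 2 therefore match Theorem 1. For $H\ge24$ and $M=1$, the worst-case time to a fixed accuracy below $\frac34$ is $\Theta(\theta^{-1}NH\log H)$ sweeps, and the worst-case error amplification is $H^{\Theta(N)}$. For ordinary single-table learning, contraction gives $O(H/\theta)$ and $O(H)$.

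Part 3 shows that the constant in (4) is exact. For $H_n=H_0+\kappa n$ with $H_0\ge24$ and $\kappa>0$, **synchronous Double Q-learning converges to $Q_1$ in every game and from every initialization if and only if $\kappa<\alpha$.**

**Running Example (ladder game).** On rung $0$, the critics disagree about which state is better. When the attacker descends, each critic selects the reply it considers most harmful, and the other evaluates that reply optimistically. This optimism makes waiting look attractive to one critic on the rung above, and sustains a disagreement there that is larger by a factor of order $H$. At the junction, both critics overlook the reply that forces failure. Under annealing, the disagreement on rung $0$ does vanish, but it need only remain above a constant multiple of $1-\gamma$.

### B. Letting the Evaluator Choose the Defender's Reply

Call a scheme *guarded* if every critic's update value is within $\eta$ of
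$$F_e^\gamma\Big(\max_dP'(e^+,u,d)\Big),\qquad u\in\arg\min_{u'}\max_dP(e^+,u',d),\tag{5}$$
for some available tables $P,P'$. Only the attacker's choice is decoupled.

**Proposition 2 (Conservativeness).** *Guarded schemes are decoupled schemes, so Theorems 1 and 2 apply to them. In a guarded scheme, and in any decoupled scheme with $|\mathcal D|=1$, every stored table satisfies the following throughout sweep $n$:*

1. *$Q\ge Q_1-2Me^{-\theta n/H}-H\eta$ at a fixed discount;*
2. *$Q\ge Q_1-2M\exp\big(-\theta\sum_{j=1}^n1/H_j\big)$ under annealing with $\eta=0$.*

*If the scheme is guarded, stores a single table and has $\eta=0$, it converges to $Q_1$ under every annealing schedule with $\sum_n1/H_n=\infty$.*

The false certificates of Theorem 3 thus come from decoupling the defender's reply.

## V. Conclusion

The discounted reach-avoid backup converges under arbitrary decoupling of greedy selection from evaluation. The discount can also be removed during learning, provided the effective horizon grows more slowly than the tables are refreshed. The update (5) keeps these guarantees and limits the optimism caused by update errors to $H\eta$.

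The schedule in [1] is capped below one, so Theorem 1 applies to the tabular version of that algorithm once the cap is reached. Our results assume finite deterministic dynamics and give no guarantee for neural network training. The lower bounds use two critics and a chosen initialization. We do not determine whether Double DQN with a soft copy has a better worst case.

## Appendix: Proofs

### A. Descent and Two Lemmas

*Proof of Proposition 1.* Put $q=Q_\gamma(e)$ and $v=V_\gamma(e^+)$. If $q<h_e$, then (2) forces $v<h_e$ and $q\ge(1-\gamma)h_e+\gamma v$. Hence $\gamma(q-v)\ge(1-\gamma)(h_e-q)>0$, which implies the claim. ∎

**Lemma 1 (Averaging).** *On a set of entries, let $c_k(e)$ be reference values that are nonincreasing in $k$. Let $x(k)$ be the largest shortfall $(c_k(e)-Q(e))_+$ over these entries and all stored tables at step $k$. Let $0\le z\le X$ and $x(t_n)\le X$. Suppose that, at each step $k$ of sweep $n$ with $x(k)\le X$, all critic update values on these entries are at least $c_k(e)-z$.*

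*Then $x(k)\le X$ throughout the sweep, and*
$$x(t_{n+1})\le X-\theta(X-z).$$
*The analogous statement holds for excesses over a constant reference.*

*Proof.* Updates are convex combinations, and lowering the reference cannot increase a shortfall. So $x(k)\le X$ by induction. After the first part of the sweep, each critic's shortfall is at most $X'=X-\theta_1(X-z)$. It stays at most $X'$ because $z\le X'$. In the second part, copies move toward critics, so their shortfalls end at most $X-\theta_2(X-X')\le X-\theta(X-z)$. For excesses, reverse the signs. ∎

**Lemma 2 (One Level).** *Fix a step and its discount $\gamma$. Let $c$ be a value of $Q_\gamma$, let $R=\{e:Q_\gamma(e)<c\}$, and let $x,\delta\ge0$. Suppose all lookups and returns of entries in $R$ are within $\delta$ of $Q_\gamma$, and all lookups of other entries are at least $c-x$. Then every return $y$ of an entry $e\notin R$ satisfies the following.*

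*(a) $y\ge c-\gamma x-3\delta$.*

*(b) Suppose $\Delta>0$, that $h_{e_1}-Q_\gamma(e_2)\ge\Delta$ for all $e_1\notin R$ and $e_2\in R$, and that $4\delta\le(1-\gamma)\Delta$. Then*
$$y\ge c-\max\big\{3\delta,\ x-(1-\gamma)\min\{x,\Delta/2\}\big\}.$$

*(c) If $Q_\gamma(e)=c$, then either $y\le c+3\delta$ or $y\le h_e\le c+H(x+\delta)$.*

*Proof.* Write $y=F_e^\gamma(y')$. Here $y'$ is a lookup or shorter return of an entry $e'$ at $e^+$, and $P(e')=\operatorname{val}P(e^+)$ for an available $P$. Put $v=V_\gamma(e^+)$. Since $h_e\ge Q_\gamma(e)\ge c$, inequality (2) gives
$$F_e^\gamma(c-z)\ge c-\gamma z\qquad(z\ge0).\tag{6}$$

We prove (a) and (b) by induction on the length of the return. First suppose $e'\notin R$. If $y'$ is a lookup, (6) gives $y\ge c-\gamma x$, which implies both bounds. If $y'$ is a shorter return, it obeys the bounds by induction, and (6) passes them to $y$.

Now suppose $e'\in R$. Entrywise, $P\ge\min\{Q_\gamma-\delta,\ c-x\}$. The operation $\operatorname{val}$ is monotone and commutes with nondecreasing scalar maps, so
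$$P(e')\ge\min\{v-\delta,\ c-x\}.$$
Since $Q_\gamma(e')\ge P(e')-\delta$, one of two cases holds.

- *$Q_\gamma(e')\ge v-2\delta$.* Then $y'\ge v-3\delta$, so $y\ge Q_\gamma(e)-3\delta\ge c-3\delta$. Both bounds follow.
- *$Q_\gamma(e')\ge c-x-\delta$.* Then $y'\ge c-x-2\delta$, and (6) gives (a). Under the hypotheses of (b), inequality (2) gives
$$y\ge F^\gamma_e(Q_\gamma(e'))-\delta\ge Q_\gamma(e')+(1-\gamma)\Delta-\delta\ge c-x+(1-\gamma)\Delta/2.$$

For (c), first suppose $v<c-x-\delta$. All entries in a minimizing row of $Q_\gamma$ at $e^+$ lie in $R$, so $P(e')\le v+\delta<c-x$. Hence $e'\in R$ and $y'\le P(e')+2\delta\le v+3\delta$. This gives $y\le c+3\delta$.

Otherwise $c-v\le x+\delta$, and Proposition 1 gives $h_e-c\le H(x+\delta)$. The inequality $y\le h_e$ holds by (2). ∎

### B. Proof of Theorem 1

Put $\rho=1-\theta/(2H)$ and $\omega_n=2M\rho^n+\eta$, so that $\rho\omega_n\le\omega_{n+1}$. We prove the following by induction on $j$: on entries carrying the $j$ smallest values of $Q_\gamma$, all lookups and returns in sweep $n$ have error at most
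$$\delta_n=(20H^2)^j\omega_n.$$
The case $j=0$ is vacuous. Assume the claim for $j<L$. Let $c$ be the next value and $R=\{Q_\gamma<c\}$. Note that $\eta\le\delta_n$ and $2M\le\delta_0$.

*Lower bound.* Let $X_n=8H\delta_n$. Initially, shortfalls below $c$ outside $R$ are at most $2M\le X_0$. While they are at most $X_n$ in sweep $n$, Lemma 2(a) bounds the shortfalls of returns and critic update values by
$$\gamma X_n+4\delta_n=X_n-4\delta_n.$$
By Lemma 1, the bound $X_n$ holds throughout the sweep and improves at its end to $X_n-4\theta\delta_n=\rho X_n\le X_{n+1}$. It therefore holds for all $n$.

*Upper bound.* On entries of value $c$, Lemma 2(c) bounds the excess of every return by
$$\max\{3\delta_n,\ H(8H+1)\delta_n\}\le9H^2\delta_n.$$
Critic update values thus have excess at most $10H^2\delta_n$. Apply Lemma 1 with $X=20H^2\delta_n$ and $z=X/2$. Since $1-\theta/2\le\rho$, induction on $n$ bounds the stored excesses by $20H^2\delta_n$ in every sweep.

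This proves the claim for $j+1$. Taking $j=L$ proves the theorem. ∎

### C. Proof of Theorem 2

*Step 1: the solution near $\gamma=1$.* Start at any entry and repeatedly move to an entry attaining $V_\gamma$ at the next state. By Proposition 1, the values strictly decrease until an entry equal to its ceiling is reached. This takes fewer than $N$ moves. Each backup along the path equals $(1-\gamma)h$ plus $\gamma$ times one of $g$, $l$ or the next value. Hence $Q_\gamma(e)$ is always given by one of a fixed finite family of polynomials in $\gamma$.

Choose $\gamma_0<1$ so that no two distinct polynomials in the family agree anywhere on $(\gamma_0,1)$. By the contraction property, $Q_\gamma$ is continuous in $\gamma$. So on this interval each $Q_\gamma(e)$ is a single polynomial, and the ordering of the entries, including ties, is fixed.

If $Q_\gamma(e')<h_e$, then $Q_1(e')<h_e$ by (3). There are finitely many such pairs. After increasing $\gamma_0$, there is therefore $\Delta>0$ such that, for all entries $e,e'$ and all $\gamma\in(\gamma_0,1)$,
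$$Q_\gamma(e')<h_e\quad\Longrightarrow\quad Q_\gamma(e')\le h_e-\Delta.\tag{7}$$

From now on $n$ is sufficiently large. Fix $\kappa<\theta$ with $H_{n+1}-H_n\le\kappa$. Then
$$\sum_n\frac1{H_n}=\infty,\qquad\frac{H_{n+1}}{H_n}\to1,\qquad\frac1{H_n}-\frac1{H_{n+1}}=O(H_n^{-2}).$$

We induct along the fixed ordering. Let $c(\gamma)$ be the next value, and let $R$ be the set of entries below it. Assume that at every step $k$ of sweep $n$, all lookups and returns on $R$ are within $\delta_n=o(1/H_n)$ of $Q_{\gamma(k)}$. For empty $R$, take $\delta_n=0$.

*Step 2: lower bound.* The reference $c(\gamma(k))$ is nonincreasing in $k$. Let $x_n$ be the largest shortfall below it, outside $R$, at step $t_n$. Set
$$X_n=\max\{x_n,6\delta_n\},\qquad z_n=X_n-\frac{\min\{X_n,\Delta/2\}}{H_{n+1}}.$$
For large $n$ we have $z_n\ge3\delta_n$ and $4\delta_n\le\Delta/H_{n+1}$. Also, $1-\gamma(k)\ge1/H_{n+1}$ throughout the sweep.

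By (7), Lemma 2(b) applies. While stored shortfalls are at most $X_n$, those of returns are at most $z_n$. Lemma 1 now gives
$$x_{n+1}\le\max\Big\{6\delta_n,\ x_n-\frac{\theta\min\{x_n,\Delta/2\}}{H_{n+1}}\Big\}.$$
Since $\delta_n\to0$ and $\sum1/H_n=\infty$, eventually $x_n\le\Delta/2$. From then on, using $H_{n+1}-\theta\le H_n-(\theta-\kappa)$,
$$H_{n+1}x_{n+1}\le\max\Big\{6H_{n+1}\delta_n,\ \Big(1-\frac{\theta-\kappa}{H_n}\Big)H_nx_n\Big\}.$$
The first term tends to zero, and every tail product of the factors in the second term is zero. Thus $H_nx_n\to0$. All lookups and returns outside $R$ consequently have shortfall at most $X_n=o(1/H_n)$ during sweep $n$.

*Step 3: upper bound.* Consider an entry $e$ of value $c(\gamma)$. If $h_e=c(\gamma)$, its returns are at most $c(\gamma)$. Otherwise $h_e-c(\gamma)\ge\Delta$ by (7). Since $H_{n+1}(X_n+\delta_n)\to0$, this eventually excludes the second alternative of Lemma 2(c). In both cases, its returns are at most $c(\gamma(k))+3\delta_n$.

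Put $c_n=c(\gamma(t_n))$. Since $c$ is a polynomial, $c_n-c_{n+1}=O(H_n^{-2})$. Let $Y_n$ be the largest stored excess over $c_n$ on these entries at step $t_n$. Lemma 1, with $X=\max\{Y_n,3\delta_n\}$ and $z=3\delta_n$, gives
$$Y_{n+1}\le(1-\theta)Y_n+3\delta_n+(c_n-c_{n+1}).$$
Multiplying by $H_{n+1}$ shows that $H_nY_n\to0$. Within the sweep, the stored excess over $c(\gamma(k))$ is at most
$$\max\{Y_n,3\delta_n\}+c_n-c_{n+1}=o(1/H_n).$$

This completes the induction and proves the first estimate. The second follows because $Q_\gamma$ is polynomial near one and tends to $Q_1$.

*Step 4: the policy.* For large $k$, with $\gamma=\gamma(k)$, the error $\xi=\|Q-Q_\gamma\|$ satisfies $2\xi<(1-\gamma)\Delta$. If $u$ is a minimizing row of $Q$ at $s$, then each entry $e=(s,u,d)$ has $Q_\gamma(e)\le V_\gamma(s)+2\xi$.

Suppose $V_\gamma(s)<h(s)$. By (7), $V_\gamma(s)\le h(s)-\Delta$, so $Q_\gamma(e)<h_e$. Using (7) again with Proposition 1,
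$$V_\gamma(e^+)\le Q_\gamma(e)-(1-\gamma)\Delta<V_\gamma(s).$$
Against any defender, $V_\gamma$ therefore strictly decreases until play reaches a state with $V_\gamma=h\ge l$. Since $g\le V_\gamma$ everywhere, the payoff (1) is at most $V_\gamma(s_0)$.

The payoff takes finitely many values, and $V_\gamma(s_0)\downarrow V_1(s_0)$. For $\gamma$ close enough to one, the payoff is thus at most $V_1(s_0)$ for every $s_0$. ∎

### D. Proof of Theorem 3

Call the critics $A$ and $B$. The update value for $A(e)$ is $F_e^\gamma(B(e'))$, where $e'$ is the min-max entry of $A$ at $e^+$. The update for $B$ is symmetric.

For an entry leading to $(j,+)$, define its *pair* to be $(A(e),B(e))$. For an entry leading to $(j,-)$, define it to be $(B(e),A(e))$. We maintain the following pattern, with all values in $[-1,1]$.

| Entries | Values | Condition |
|---|---|---|
| On rung $0$ | pair $(h_0,a_0)$ | |
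| *Wait* on rung $j\ge1$ | pair $(h_j,q_j)$ | $q_j<p_j$ |
| *Go* on rung $j\ge1$ | pair $(p_j,a_j)$ | $a_j<p_j<h_j$ |
| From $w$ to rung $m$ | pair $(1,b)$ | $b<1$ |
| From $w$ to $\varphi$ | $A=B$ | $A<1$ |
| At $\varphi$ | $A=B=\frac12$ | |
| At $r$ | $A=B=\nu$ | |

Initialize $a_j=q_j=b=\nu=-1$ and $p_j=h_{j-1}$, and give the entries from $w$ to $\varphi$ the value $\frac12$.

*Selections.* At $(j,+)$ with $j\ge1$, critic $A$ selects *wait*, which $B$ evaluates as $h_j$. Critic $B$ selects the move to $(j-1,-)$, which $A$ evaluates as $a_j$. At $(j,-)$ the roles are exchanged. On rung $0$ the evaluations are likewise $h_0$ and $a_0$. At $w$, each critic selects an entry it values at $1$, which the other evaluates as $b$. Ties occur only between entries with identical values in both tables.

*Updates.* Write $F_j(v)=(1-\gamma)h_j+\gamma v$. This is the backup on rung $j$ for $v\in[-1,h_j]$, and $F_m$ is also the backup at $w$ and $r$. Suppose that
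$$a_0<h_0\qquad\text{and}\qquad a_j<h_{j-1}\quad(j\ge1).\tag{8}$$
The values $h_j$ and $1$ in the pattern are then fixed by the update. The other values move toward the following numbers:
$$\begin{aligned}&a_0:F_0(a_0),\qquad&&a_j:F_j(a_{j-1}),\qquad&&p_j:F_j(h_{j-1}),\\&q_j:F_j(a_j),&&b:F_m(a_m),&&\nu:F_m(b).\end{aligned}$$
Entries from $w$ to $\varphi$ move toward $F_m(\frac12)<1$. Each $F_j$ is strictly increasing, and all entries use the same step size. So (8) preserves every condition in the pattern.

*A sufficient condition.* Put $\zeta_j=a_j+\frac12$. In all three parts, $1-\gamma(k)\le1/H$. Suppose that at every step so far,
$$(1-\gamma(k))\mu_1+\gamma(k)\zeta_0(k)<0.\tag{9}$$
This implies $\zeta_0(k)<0$. The left side is the update value of $\zeta_1$, so $\zeta_1$ stays negative.

For $j\ge2$, the bounds $\zeta_j\le2\mu_j/H$ are preserved, because the update value of $\zeta_j$ is at most
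$$\frac{\mu_j}H+\frac{2\mu_{j-1}}H\le\frac{2\mu_j}H.$$
Since $2\mu_j/H=\mu_{j-1}/2$, condition (8) holds at each of these steps. It follows in turn that
$$\zeta_m\le\frac3H,\qquad b+\frac12\le\frac9{2H},\qquad\nu+\frac12\le\frac6H\le\frac14.$$
Thus $\nu\le-\frac14$, and it remains to verify (9). At a fixed discount, $\gamma>\frac12$, so it suffices that $\zeta_0\le-2\mu_1/H=-\frac34\lambda^{-m}$.

*Part 1.* For $k\le\frac{mH}{4\alpha}\ln\lambda$,
$$-\zeta_0(k)=\tfrac12(1-\alpha/H)^k\ge\tfrac12e^{-2\alpha k/H}\ge\tfrac12\lambda^{-m/2}\ge\tfrac34\lambda^{-m}.$$

*Part 2.* Subtract $\lambda^{-m}/H$ from the update values of $a_0$. The recursion becomes
$$\zeta_0\leftarrow\zeta_0-\frac\alpha H\big(\zeta_0+\lambda^{-m}\big),$$
so $\zeta_0$ stays in $[-\frac12,-\lambda^{-m}]$.

*Part 3.* Since $H_j\le H_{j+1}-\alpha$,
$$-\zeta_0(k)=\frac12\prod_{j<k}\frac{H_j-\alpha}{H_j}\ge\frac{H_0-\alpha}{2(H_k-\alpha)}\ge\frac{23}{2H_k}.$$
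Hence $-(H_k-1)\zeta_0(k)>\frac32=\mu_1$, which is (9). ∎

### E. Proof of Proposition 2

We first show that (5) is a return. Put $s=e^+$. Let $v=P(s,u,d_0)$ and $y'=P'(s,u,d_1)$ be the maxima of row $u$ in the two tables.

If $y'\ge v$, raise $P(s,u,d_1)$ to $v$. The resulting table is available and has the same min-max value, so $(s,u,d_1)$ is greedy and $y'$ is a lookup of it. If $y'<v$, then $P'(s,u,d_0)\le y'<P(s,u,d_0)$, so $y'$ is a lookup of the greedy entry $(s,u,d_0)$.

Now suppose all stored tables are at least $Q_1-X$, with $X\ge0$. Every row maximum of an available table at $s$ is at least $V_1(s)-X$. So (5) is at least
$$F_e^\gamma(V_1(s))-\gamma X\ge F_e^1(V_1(s))-\gamma X=Q_1(e)-\gamma X.$$
If $|\mathcal D|=1$, every entry $e'$ at $s$ has $Q_1(e')\ge V_1(s)$. The same bound then holds for all returns, by induction on their length.

Apply Lemma 1 with reference $Q_1$. For part 1, take $X=2M(1-\theta/H)^n+H\eta$ and $z=\gamma X+\eta$. For part 2, take $X=2M\prod_{j=1}^n(1-\theta/H_j)$ and $z=(1-1/H_{n+1})X$.

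Finally, consider a single table. If $\sum1/H_n=\infty$, part 2 gives $\liminf Q\ge Q_1$. Fix $\gamma'<1$. Once $\gamma(k)\ge\gamma'$, the bound $Q\le Q_{\gamma'}+X$ makes all update values at most $Q_{\gamma'}+\gamma'X$. Lemma 1 then gives $\limsup Q\le Q_{\gamma'}$. Letting $\gamma'\uparrow1$ and using (3) completes the proof. ∎
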